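\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\cZ{\mathcal Z}
\def\fF{\mathfrak F}
\def\SPAN{\textup{span}}
\def\lev{\textup{lev}}
\def\hF{\widehat{\mathcal F}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\title{Sharp Distribution-free Rates for Unregularized Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript determines, up to universal constants, the worst-case excess classification risk of unregularized convex risk minimization with $n$ features and $m\ge 4n$ examples. For every convex loss $\phi$ which vanishes at $-\infty$ and is positive and differentiable at the origin, this risk is of order $\psi^{-1}(\epsilon+a+\Omega_\phi(n/m))$. Here $\psi$ is the usual calibration function, $\epsilon$ and $a$ are the optimization and approximation errors, and $\Omega_\phi$ is an explicit modulus of the loss. The upper bound assumes nothing about the distribution or the norm of the predictor, and the lower bound holds once $n$ exceeds a universal constant. On well-specified problems, the rate is $\sqrt{n/m}$ for the hinge loss, $\sqrt{(n/m)\ln(m/n)}$ for the logistic loss, and only $(n/m)^{1/4}$ for the exponential loss. For all losses in the class, consistency holds when $n=o(m)$ and the two errors vanish.
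\end{abstract}

\section{Introduction}

Logistic regression and AdaBoost choose a linear combination of features by driving down the average of a convex loss over a sample. Nothing in this procedure limits the size of the weights, and a minimizer need not exist. The question studied here is how many examples the procedure needs in order to classify well, and how that number depends on the loss.

Many statistical analyses restore boundedness through regularization or early stopping \citep{zhang,bjm,bt,t13}. \citet[Theorem 6.4]{t12} showed that this is unnecessary with finitely many features: after splitting the distribution along a \emph{hard core}, the classification risk of every approximate minimizer can be bounded. For the logistic and exponential losses, that bound decays as $m^{-1/4}$ in the sample size $m$. Its constants, and the sample size at which it starts to apply, depend on the distribution in an unquantified way, so consistency follows only along a problem-dependent sequence of sample sizes. \citet{tds} extended the approach to conditional probability estimates, again with distribution-dependent constants.

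A second line of work obtains sharp results for the logistic loss. \citet{ag} reach the minimax classification rate when the label probabilities stay away from $0$ and $1$, and \citet{clm} analyze maximum likelihood under regular designs. The closest distribution-free result is due to \citet{cpz}: in the well-specified model of dimension $n\geq3$, the worst-case log-likelihood ratio is of order $n\ln(em/n)$. This measures how far the training loss can be overfit. It does not determine whether that overfitting must show up as classification error.

The benchmark throughout is $\sqrt{n/m}$, the minimax excess risk when some linear classifier is Bayes optimal; it is attained by minimizing the number of training mistakes \citep{bbl}. The aim of this manuscript is to find the corresponding rate for each convex loss.

\subsection{Contribution}

The main result, Theorem~\ref{thm:exact}, expresses the worst-case risk through a single function $\Omega_\phi$, computed from the loss alone. It has the following features.

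\begin{description}
\item[Universal constants.] The constants depend on neither the distribution, the features, the norm of the predictor, nor the loss. The losses covered are all those for which \citet{t12} proves consistency.

\item[A matching lower bound for each loss.] The hard problems are well-specified, and \emph{every} sufficiently accurate minimizer fails on them. The choice of optimization method therefore cannot help.

\item[The standard losses are separated.] On well-specified problems, the number of examples needed to guarantee a small excess risk $\varepsilon$ is of order
\[
\frac{n}{\varepsilon^2}\ \ \text{(hinge, squared hinge)},\qquad
\frac{n\ln(1/\varepsilon)}{\varepsilon^2}\ \ \text{(logistic)},\qquad
\frac{n}{\varepsilon^4}\ \ \text{(exponential)}.
\]
Thus the exponent $1/4$ in the bound of \citet{t12} improves to $1/2$, up to a necessary logarithm, for the logistic loss, whereas it is the true worst-case exponent for the exponential loss.
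\end{description}

Two special cases of the upper bound are unsurprising. The hinge case follows from VC theory and the clipping argument of \citet[Chapter 7]{sc}, and the well-specified logistic case has the order suggested by \citet{cpz}. The contribution is the upper bound for general losses, with no superfluous logarithm, together with the lower bound.

The rates are sharp in expectation and in the worst case. The hard problems change with $m$, and on a fixed problem a distribution-dependent analysis may give a faster rate. No optimality is claimed for the dependence on the confidence level.

\subsection{Outline}

Section~\ref{sec:notation} defines $\Omega_\phi$ and evaluates it for common losses. Section~\ref{sec:lower} gives the lower bound. The upper bound has two ingredients: a deviation inequality for clipped linear functions, in Section~\ref{sec:clip}, and a reduction of any convex loss to such functions, in Section~\ref{sec:pointwise}. They are combined in Section~\ref{sec:dev}, and Section~\ref{sec:cons} draws the consequence for consistency. Proofs are in the appendices.

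\section{Notation}
\label{sec:notation}

The letters $c,C$ denote positive universal constants which may change between occurrences, and $\asymp$ denotes equality up to such constants. Also $s_+:=\max\{s,0\}$.

\begin{definition}
A \emph{problem} $(\cH,\mu)$ consists of a finite set $\cH$ of measurable maps $\cX\to[-1,1]$ and a probability measure $\mu$ on $\cZ:=\cX\times\{-1,+1\}$. Its \emph{dimension} is that of $\SPAN(\cH)$. Write $\eta(x):=\mu(y=+1\mid x)$. The empirical measure of $m$ independent draws is $\mu_m$, and $\mu F$ and $\mu_mF$ denote integrals of $F$.
\end{definition}

\begin{definition}
$\Phi_0$ is the set of convex $\phi:\R\to\R$ which are differentiable at $0$ and satisfy $\phi(0)>0$ and $\lim_{z\to-\infty}\phi(z)=0$.
\end{definition}

By convexity, such a loss is nonnegative and nondecreasing, and $\phi'(0)>0$.

\begin{definition}
The convex risk of $f:\cX\to\R$ is $\cR_\phi(f):=\int\phi(-yf(x))\,d\mu$, and $\cR^m_\phi$ is its counterpart under $\mu_m$. The classification risk $\cR_\cL(f)$ is the error probability of predicting $+1$ exactly when $f(x)\ge0$. With $\fF$ the set of measurable functions, put
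\[
\cE_\phi(f):=\cR_\phi(f)-\inf_{\fF}\cR_\phi,\qquad
\cE_\cL(f):=\cR_\cL(f)-\inf_{\fF}\cR_\cL,\qquad
\cA_\phi(\cH,\mu):=\inf_{\SPAN(\cH)}\cE_\phi .
\]
The problem is \emph{well-specified} if $\cA_\phi(\cH,\mu)=0$. For $\epsilon>0$, the \emph{$\epsilon$-suboptimal} predictors form the set
\[
\hF_\epsilon:=\Big\{f\in\SPAN(\cH):\cR^m_\phi(f)\le\inf_{\SPAN(\cH)}\cR^m_\phi+\epsilon\Big\}.
\]
Expectations of suprema over $\hF_\epsilon$ are understood as outer expectations.
\end{definition}

The conditional risk of predicting $v$, when the label is positive with probability $p$, is
\[
L(p,v):=p\phi(-v)+(1-p)\phi(v)=\phi(v)-pW(v),\qquad W(v):=\phi(v)-\phi(-v).
\]
All slopes of $W$ are at least $\phi'(0)$. For $p\in(0,1)$, the function $L(p,\cdot)$ is coercive and so has a minimizer. The minimal value $L^*(p):=\inf_vL(p,v)$ is concave, continuous, symmetric about $1/2$, and zero at $0$, and $\inf_\fF\cR_\phi=\mu L^*(\eta)$. The $\psi$-transform of \citet{bjm} is
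\[
\psi(\theta):=\phi(0)-L^*\big((1+\theta)/2\big),
\]
a convex increasing bijection from $[0,1]$ to $[0,\phi(0)]$. Set $\psi^{-1}(s):=1$ for $s>\phi(0)$. Then $\psi^{-1}$ is concave and nondecreasing. In particular it is subadditive, and $\psi^{-1}(Ks)\le K\psi^{-1}(s)$ for $K\ge1$.

\begin{definition}
For $q\in(0,1/2]$, let $t_q\le0$ be the minimizer of $L(q,\cdot)$ nearest to zero, and for $p\in[0,1]$ let
\[
\Gamma(p,q):=\sup_{v\in\R}\Big[L\Big(p,\frac{v+t_q}{2}\Big)-L(p,v)\Big].
\]
The \emph{overfitting modulus} of $\phi$ at $r\in(0,1/4]$ is
\[
\Omega_\phi(r):=\sup_{q\in[r,1/2]}\ \sup_{p\in[0,1]}\ \Gamma(p,q)\,\min\Big\{1,\frac{r}{(\sqrt p-\sqrt q)^2}\Big\}.
\]
\end{definition}

To interpret this, take $r=n/m$, and suppose labels are positive with probability $q$. The second factor is roughly the largest fraction of the sample which $n$ features can single out as having label frequency $p$. The first factor is the loss saved there during the second half of a move away from the correct prediction $t_q$. Only the second half is counted because a minimizer responds to the slope of the loss, and not to the total amount saved.

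\begin{proposition}
\label{prop:modulus}
Let $\phi\in\Phi_0$ and $r\in(0,1/4]$ be given.
\begin{enumerate}
\item $\psi(\sqrt r)/4\le\Omega_\phi(r)\le3\sup_{q\in[r,1/2]}L^*(q)\sqrt{r/q}$. In particular $\sqrt r\le4\psi^{-1}(\Omega_\phi(r))$, and $\Omega_\phi(r)\to0$ as $r\downarrow0$.
\item The following values hold up to universal constants.
\[
\begin{array}{llccc}
\text{loss}&\phi(z)&\psi(\theta)&\Omega_\phi(r)&\psi^{-1}(\Omega_\phi(r))\\ \hline
\text{hinge}&(1+z)_+&\theta&\sqrt r&\sqrt r\\
\text{squared hinge}&(1+z)_+^2&\theta^2&r&\sqrt r\\
\text{logistic}&\ln(1+e^z)&\theta^2&r\ln(1/r)&\sqrt{r\ln(1/r)}\\
\text{exponential}&e^z&\theta^2&\sqrt r&r^{1/4}
\end{array}
\]
\end{enumerate}
\end{proposition}

\section{An impossibility result}
\label{sec:lower}

Overfitting a small part of the sample might be expected to harm predictions only on a small part of the space. With linear predictors, however, the harm can be moved elsewhere.

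\begin{theorem}
\label{thm:lower}
There is a universal $n_0$ with the following property. Given $\phi\in\Phi_0$, $n\ge n_0$, and $m\ge4n$, there exist a problem $(\cH,\mu)$ and $\epsilon_0>0$ such that:
\begin{enumerate}
\item $\cX$ is finite and $|\cH|\le n$;
\item some element of $\SPAN(\cH)$ minimizes $\cR_\phi$ over $\fF$;
\item with probability at least $1-C/n\ge1/2$, every $f\in\hF_{\epsilon_0}$ has $\cE_\cL(f)\ge c\,\psi^{-1}(\Omega_\phi(n/m))$.
\end{enumerate}
\end{theorem}

The problem, built in Appendix~\ref{app:lower}, contains many light points, called cells, on which fitting the noise saves about $\Omega_\phi(n/m)$ in empirical risk. Each cell has a guard: a point with an almost deterministic label and very large features, which acts as a linear constraint. The guards permit the noise to be fit only if the prediction at one heavy point is lowered. If that point has label bias $\theta$, misclassifying it costs about $\psi(\theta)$ in convex risk, and the minimizer accepts this cost whenever the saving is larger.

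One case of the construction isolates rare labels with polynomials, a device taken from the Vandermonde subspaces of \citet{cpz}. Arranging for some points to pull a convex minimizer into misclassifying others is familiar from \citet{ls} and \citet{blss}. There the pull comes from misspecification, whereas here it comes from sampling noise alone.

The pointwise minimizers of the exponential and logistic risks differ by a factor of two. The hard problem for the exponential loss is therefore well-specified for the logistic loss as well. On the same data and features, the first loss has excess risk of order $(n/m)^{1/4}$, while Theorem~\ref{thm:upper} will give the second $O(\sqrt{(n/m)\ln(m/n)})$.

\section{Clipped linear classes}
\label{sec:clip}

Without a norm constraint, the true convex risk of an approximate minimizer cannot be controlled \citep[Section 3]{t12}. The upper bound works with bounded functions of the predictor instead.

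\begin{definition}
Let $w:\cZ\to[0,1]$ be measurable. A \emph{clipping with envelope $w$} is a measurable $\mathsf G:\cZ\times\R\to\R$ such that each $\mathsf G(z,\cdot)$ is monotone, vanishes at $0$, is $w(z)$-Lipschitz, and is bounded in magnitude by $w(z)$. For $u:\cZ\to\R$, write
\[
\mathsf G_u(z):=\mathsf G(z,u(z)),\qquad V(u):=\mu\big[w^2\min\{u^2,1\}\big].
\]
\end{definition}

\begin{theorem}
\label{thm:clip}
Let $\mathsf G$ be a clipping with envelope $w$, let $U$ be a linear space of measurable functions on $\cZ$, and let $d\ge\max\{1,\dim U\}$ be real. With probability at least $1-e^{-d}$, every $u\in U$ satisfies
\[
|(\mu-\mu_m)\mathsf G_u|\le\frac{V(u)}{64}+\frac{Cd}{m}.
\]
\end{theorem}

Localized VC bounds would lose a factor $\ln(m/d)$ here, which is too much to match Theorem~\ref{thm:lower}. The proof, in Appendix~\ref{app:clip}, covers the nonconvex set $\{V\le s\}$ by a random ellipsoid built from an auxiliary sample. Each $u$ is covered with probability at least $e^{-d}/2$, essentially when the auxiliary sample misses the region where $u$ is large. This style of argument goes back to \citet{cs}. The size of the ellipsoid is controlled by the leverage score estimate of \citet{cohen}.

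\section{Clipped linear classes and convex risk}
\label{sec:pointwise}

An approximate minimizer $f$ cannot be much improved by moving halfway toward a comparator $g$; comparisons with a midpoint are a standard tool for convex models \citep{vdg}. The next lemma bounds this improvement from below at a single instance. The bound consists of a clipping $G$, whose mean controls its variance, a nonnegative remainder $R$, and terms which do not involve $f$.

\begin{lemma}
\label{lem:pointwise}
Let $\phi\in\Phi_0$ and $r\in(0,1/4]$ be given, and set $\Omega:=\Omega_\phi(r)$, $B:=\Omega/r$, and $\ell_y(f):=\phi(-yf)$. Let $\eta\in[0,1/2]$ and $g\in\R$, and let $\E_y$ average over a label which is positive with probability $\eta$. There exist $t\in\R$, $\alpha>0$, $w_y\in[0,1]$, $\rho_y\ge0$, and continuous monotone functions $G_y:\R\to\R$ and $R_y:\R\to[0,\infty)$, all measurable in $(\eta,g)$, such that the following hold for every $f\in\R$, with $u:=\alpha(f-t)/(8B)$.
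\begin{enumerate}
\item $2\big[\ell_y(f)-\ell_y((f+g)/2)\big]\ge G_y(f)-G_y(g)+R_y(f)-\rho_y$.
\item As a function of $u$, $G_y/(16B)$ vanishes at $0$, is $w_y$-Lipschitz, and is bounded in magnitude by $w_y$. Moreover,
\[
\E_yG_y(f)\ge\Big(\frac B2\,\E_y[w_y^2]\min\{u^2,1\}-\Omega\Big)_+ .
\]
\item $\E_y[G_y(g)+\rho_y]\le5\big(L(\eta,g)-L^*(\eta)\big)+18\Omega$, and $\rho_y\le2\ell_y(g)+4B$.
\item $(1-2\eta)\1(f\ge0)\le2r+\psi^{-1}(\E_yG_y(f))+2\,\E_y\psi^{-1}(R_y(f))$.
\end{enumerate}
\end{lemma}

No curvature or growth condition is placed on $\phi$. As Appendix~\ref{app:pointwise} shows, the modulus supplies both the clipping level, through $p\in\{0,1\}$, and the quadratic lower bound, through $p$ near $q$.

\section{Deviation inequalities}
\label{sec:dev}

The two preceding sections combine to give the upper bound.

\begin{theorem}
\label{thm:upper}
Let $\phi\in\Phi_0$, $n\geq1$, a problem $(\cH,\mu)$ of dimension at most $n$, and $\epsilon>0$ be given.
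\begin{enumerate}
\item If $m\ge4n$, then
\[
\E\sup_{f\in\hF_\epsilon}\cE_\cL(f)\le C\,\psi^{-1}\big(\epsilon+\cA_\phi(\cH,\mu)+\Omega_\phi(n/m)\big).
\]
\item Let $\delta\in(0,1)$ satisfy $r:=(n+\ln(1/\delta))/m\le1/4$. Let $g\in\SPAN(\cH)$ and $M\ge0$ be such that $\phi(-yg(x))>M$ has probability at most $\delta/m$. Then, with probability at least $1-4\delta$,
\[
\sup_{f\in\hF_\epsilon}\cE_\cL(f)\le C\,\psi^{-1}\Big(\epsilon+\cE_\phi(g)+\Omega_\phi(r)+\frac{M\ln(1/\delta)}m\Big).
\]
\end{enumerate}
\end{theorem}

In the second part, $M$ concerns only the comparator $g$, which is chosen for the analysis; the predictors $f$ remain unconstrained. In the first part, none of the three terms can be improved, for any loss.

\begin{theorem}
\label{thm:exact}
For every $\phi\in\Phi_0$, $n\ge n_0$, $m\ge4n$, $a\ge0$, and $\epsilon>0$,
\[
\sup_{\substack{(\cH,\mu):\ |\cH|\le n\\ \cA_\phi(\cH,\mu)\le a}}\ \E\sup_{f\in\hF_\epsilon}\cE_\cL(f)\ \asymp\ \psi^{-1}\big(\epsilon+a+\Omega_\phi(n/m)\big).
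\]
\end{theorem}

Taking $a=0$ and $\epsilon\le\Omega_\phi(n/m)$, the last column of Proposition~\ref{prop:modulus} gives the rates announced in the introduction.

\section{Consistency}
\label{sec:cons}

Since the constants do not depend on the features, the features may change with the sample size. The problem-dependent sample sizes of \citet[Theorem 7.4]{t12} can then be replaced by an explicit growth condition.

\begin{theorem}
\label{thm:cons}
Let $\phi\in\Phi_0$ and problems $(\cH_m,\mu)$ of dimension $o(m)$ be given, with $\cA_\phi(\cH_m,\mu)\to0$. Let $f_m\in\SPAN(\cH_m)$ be $\epsilon_m$-suboptimal on $m$ examples, where $\epsilon_m\to0$. Then $\E\,\cE_\cL(f_m)\to0$. If the spans increase with $m$, then also $\cE_\cL(f_m)\to0$ almost surely.
\end{theorem}

The growth condition cannot be weakened uniformly over problems. When the dimension is proportional to $m$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:modulus} keep the worst-case risk away from zero.

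\appendix

\section{Technical preliminaries}

Three standard results will be used. Let $\cF$ be a countable class of measurable functions on $\cZ$ bounded in magnitude by $1$. With $z_i$ the sample and $\varsigma_i$ independent uniform signs, put
\[
Z(\cF):=\sup_{F\in\cF}|(\mu-\mu_m)F|,\qquad
\mathrm{Rad}(\cF):=\E\sup_{F\in\cF}\Big|\frac1m\sum_i\varsigma_iF(z_i)\Big|.
\]
\begin{description}
\item[Symmetrization and contraction.] $\E Z(\cF)\le2\,\mathrm{Rad}(\cF)$. For any class, bounded or not, composing at each $z$ with a $1$-Lipschitz map fixing $0$ increases $\mathrm{Rad}$ by a factor of at most $2$ \citep[Lemma 11.4 and Theorem 11.6]{blm}.
\item[VC bound.] If the subgraphs of $\cF$ have VC dimension at most $d$, where $d\ge1$, and $|F|\le\bar F$ for all $F\in\cF$, then $\mathrm{Rad}(\cF)\le C\sqrt{d\,\mu[\bar F^2]/m}$ \citep[Theorem 2.6.7 and the proof of Theorem 2.14.1]{vw}.
\item[Talagrand's inequality.] If $\mu[F^2]\le s$ for all $F\in\cF$, then $Z(\cF)\le C(\E Z(\cF)+\sqrt{sx/m}+x/m)$ with probability at least $1-e^{-x}$ \citep[Theorem 12.5]{blm}.
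\end{description}
The classes below depend continuously, at each $z$, on a finite-dimensional parameter, so it suffices to treat a countable dense set of parameters. The following fact is also classical.

\begin{lemma}
\label{lem:vc}
Let $U$ be a finite-dimensional linear space of functions on $\cZ$, and let each $F(z,\cdot)$ be monotone, in a direction which may depend on $z$. The subgraphs of the maps $z\mapsto F(z,u(z))$, $u\in U$, have VC dimension at most $\dim U$.
\end{lemma}
\begin{proof}
Suppose the pairs $(z_i,s_i)_{i\le k}$ are shattered. If $u,u'$ realize complementary patterns, then each $(u-u')(z_i)$ is nonzero, with sign determined by the pattern and the direction of monotonicity. So the image of $U$ in $\R^k$ meets every open orthant. No nonzero vector is orthogonal to such a subspace, and hence $k\le\dim U$.
\end{proof}

\begin{lemma}
\label{lem:alpha}
For $q\in(0,1/2]$ there is $\alpha_q>0$ with $\alpha_q\in\partial\phi(-t_q)$ and $q\alpha_q/(1-q)\in\partial\phi(t_q)$, and $(t_q,\alpha_q)$ can be taken measurable in $q$. For each $p\in[0,1]$, the number $(q-p)\alpha_q/(1-q)$ is a subgradient of $L(p,\cdot)$ at $t_q$.
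\end{lemma}
\begin{proof}
Optimality of $t_q$ says that the compact intervals $\partial\phi(-t_q)$ and $\frac{1-q}q\partial\phi(t_q)$ intersect. Let $\alpha_q$ be the larger of their left endpoints; then $\alpha_q\ge\phi'(0)$. Since $W$ is strictly increasing, $t_q$ is monotone in $q$, which gives measurability. The stated subgradient equals $-p\alpha_q+(1-p)q\alpha_q/(1-q)$.
\end{proof}

\begin{lemma}
\label{lem:poisson}
\begin{enumerate}
\item Let $N$ be Poisson with mean $\lambda\ge1/2$, and let $s\ge0$ satisfy $|s-\lambda|\le5\sqrt\lambda$. Then $\Pr(N\ge s)\ge c$ and $\Pr(N\le s)\ge c$.
\item Consider the counts, in $m$ draws, of finitely many outcomes of total probability $\pi\le1/4$. The probability of any event about these counts is at most $C$ times its probability under independent Poisson counts with the same means.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from the central limit theorem for large $\lambda$. For $\lambda$ in a compact subset of $[1/2,\infty)$, it follows because each fixed value of $N$, including $0$, has probability bounded below.

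For the second claim, the two laws agree conditionally on the total count $k$. Their likelihood ratio is therefore
\[
\frac{\Pr(\mathrm{Bin}(m,\pi)=k)}{\Pr(\mathrm{Poi}(m\pi)=k)}
=\frac{\Pr(\mathrm{Poi}(m(1-\pi))=m-k)}{\Pr(\mathrm{Poi}(m)=m)}.
\]
By Stirling's formula, the last numerator is at most $C/\sqrt m$ and the last denominator is at least $c/\sqrt m$.
\end{proof}

\section{Deferred material from Section~\ref{sec:notation}}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Write $h:=|\sqrt p-\sqrt q|$.

(Item 1.) For the lower bound, take $\theta:=\sqrt r$, $q:=1/2$, and $p:=1/2+\theta$, so that $t_q=0$ and $h^2\le r$. Let $v>0$ minimize $L((1+\theta)/2,\cdot)$. Since $L(p,\cdot)=L((1+\theta)/2,\cdot)-\theta W/2$, convexity of $\phi$ gives
\[
\Gamma(p,q)\ge\frac\theta2\big(W(v)-W(v/2)\big)\ge\frac\theta2\big(\phi(v)-\phi(v/2)\big)\ge\frac\theta4\big(\phi(v)-\phi(0)\big)\ge\frac\theta8W(v).
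\]
On the other hand, $\psi(\theta)=\phi(0)-L(1/2,v)+\theta W(v)/2\le\theta W(v)/2$.

For the upper bound, convexity gives
\begin{equation}
\label{eq:regret}
2\Gamma(p,q)\le L(p,t_q)-L^*(p)=L^*(q)-L^*(p)+(q-p)W(t_q).
\end{equation}
Here $|W(t_q)|\le\phi(-t_q)\le L^*(q)/q$. Also $L^*(q)-L^*(p)\le|p-q|L^*(q)/q$, because $L^*$ is concave and nonnegative and $q\le1/2$. Hence $\Gamma(p,q)\le|p-q|L^*(q)/q$. Finally $|p-q|\le h^2+2h\sqrt q$, so for $q\ge r$,
\[
|p-q|\min\{1,r/h^2\}\le r+2\sqrt{rq}\le3\sqrt{rq}.
\]
The resulting bound tends to zero with $r$, since $L^*$ is bounded and $L^*(q)\to0$ as $q\downarrow0$.

(Item 2.) The four functions $\psi$ are $\theta$, $\theta^2$, $\mathrm{KL}(\frac{1+\theta}2\,\|\,\frac12)$, and $1-\sqrt{1-\theta^2}$.

For the hinge loss, $L^*(q)=2q$, and Item 1 gives both bounds. For the squared hinge loss, the right side of \eqref{eq:regret} is $4(p-q)^2\le16h^2$, and Item 1 gives the lower bound.

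For the logistic loss, the right side of \eqref{eq:regret} is $\mathrm{KL}(p\,\|\,q)$. If $p\le4q$, this is at most $(p-q)^2/(q(1-q))\le18h^2$. If $p>4q$, it is at most $p\ln(p/q)\le4h^2\ln(1/r)$. Conversely, the choice $v=0$ gives $\Gamma(1,r)\ge\phi(|t_r|/2)-\phi(0)\ge|t_r|/4$, where $|t_r|=\ln((1-r)/r)$.

For the exponential loss, $L^*(q)\le2\sqrt q$, so Item 1 gives $\Omega_\phi(r)\le6\sqrt r$. Conversely, the choice $v=t_r-2$ gives $\Gamma(0,r)\ge(e^{-1}-e^{-2})e^{t_r}$, where $e^{t_r}\ge\sqrt r$.
\end{proof}

\section{Deferred material from Section~\ref{sec:lower}}
\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. Throughout, $r:=n/m$ and $\Omega:=\Omega_\phi(r)$.

\subsection{Parameters}

Choose $q\in[r,1/2]$, $p\in[0,1]$, and $v\in\R$ so that, with $t:=t_q$ and $h:=|\sqrt p-\sqrt q|$,
\[
\gamma:=L\big(p,(v+t)/2\big)-L(p,v)\quad\text{satisfies}\quad\gamma\min\{1,r/h^2\}\ge\Omega/2>0 .
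\]
Put $\chi:=\alpha_q/(1-q)$. Convexity and Lemma~\ref{lem:alpha} give
\begin{equation}
\label{eq:force}
2\gamma\le L(p,t)-L(p,v)\le\chi(p-q)(v-t).
\end{equation}
So $p-q$ and $v-t$ share a sign $\sigma\in\{-1,+1\}$. Put $\Delta:=|v-t|$. There will be $K$ cells, each drawn $N$ times in expectation.

\emph{Case I: $p\le4q$.} Set $N:=\min\{1/r,1/h^2\}$ and $K:=\lfloor n/8\rfloor$. Since $h^2\le q$ and $r\le q$, it holds that $Nq\ge1$. Also $|p-q|\le3h\sqrt q\le3\sqrt{q/N}$.

\emph{Case II: $p>4q$.} Here $\sigma=+1$ and $h^2\ge p/4$. Since $v>t$, it holds that $\gamma\le p\gamma_1$, where $\gamma_1:=L(1,(v+t)/2)-L(1,v)$. Hence $4r\gamma_1\ge\Omega/2$. Replace $(p,\gamma)$ by $(1,\gamma_1)$, which preserves \eqref{eq:force}, and set $N:=1$ and $K:=\lfloor n/(8q)\rfloor$.

In both cases,
\begin{equation}
\label{eq:params}
rN\gamma\ge\Omega/8,\qquad rN|p-q|\le3\sqrt{rq},\qquad K\le KN\le m/8 .
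\end{equation}
Combining \eqref{eq:force} and \eqref{eq:params},
\begin{equation}
\label{eq:anchor}
\chi\Delta\sqrt{rq}\ge\Omega/12 .
\end{equation}

Let $c_0\in(0,1]$ be a universal constant, to be fixed below, and put $\theta:=\psi^{-1}(c_0\Omega)/260$. By Proposition~\ref{prop:modulus},
\begin{equation}
\label{eq:theta}
\theta\ge c_0\psi^{-1}(\Omega)/260\ge c_0\sqrt r/1040 .
\end{equation}
Let $t^\circ$ minimize $L((1+\theta)/2,\cdot)$, and let $T$ minimize $L(1/2+65\theta,\cdot)$. Both are positive, because $\phi$ is differentiable at $0$. Moreover,
\begin{equation}
\label{eq:T}
c_0\Omega\ge\psi(260\theta)\ge\phi(0)-L(1/2+130\theta,T)\ge65\theta W(T)\ge\theta\phi'(0)T .
\end{equation}
Lastly, put $\kappa:=\Delta/(32T)$ and $q':=q-\sigma\sqrt{rq}/2\in[q/2,3q/2]$.

\subsection{The problem}

Predictors are indexed by $(\lambda_1,\lambda_2,\lambda_3)\in\R^3$ and a polynomial $Q$ of degree at most $n/2$. Write
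\[
\tau:=\lambda_3+\sigma\kappa(2\lambda_2-\lambda_1).
\]
The points of $\cX$ are as follows, where $j$ ranges over $1,\dots,K$.
\[
\begin{array}{lccc}
\text{point}&\text{mass}&\eta&\text{prediction}\\ \hline
x_1&1/4&(1+\theta)/2&\lambda_1\\
x_2&1/4&(1+\theta)/2&\lambda_2\\
x_3&1/4&q'&\lambda_3\\
\text{cell }j&N/m&q'&Q(j)\\
\text{guard }j&1/m&\eta_M&M\sigma(\tau-Q(j))\\
x_0&\text{the rest}&1/2&0
\end{array}
\]
Here $M>0$ and $\eta_M:=\beta_+/(\beta_++\beta_-)$ for some $\beta_\pm\in\partial\phi(\pm M\kappa t^\circ)$, so that $M\kappa t^\circ$ minimizes $L(\eta_M,\cdot)$. As $M\to\infty$, $\beta_-\to0$ while $\beta_+\ge\phi'(0)$. Fix $M$ so large that
\begin{equation}
\label{eq:M}
1-\eta_M\le1/(nm)\qquad\text{and}\qquad\phi(M\Delta/8)>2m\phi(0).
\end{equation}

The predictors form a linear space of dimension at most $n/2+4\le n$. Let $\cH$ be a basis, rescaled to take values in $[-1,1]$. Now take $\lambda_1=\lambda_2=t^\circ$, and let $\lambda_3$ and the constant polynomial $Q$ equal one minimizer of $L(q',\cdot)$. This predictor minimizes the conditional risk at every point, which proves Items 1 and 2.

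\subsection{The typical sample}

Let $N_j^+$ and $N_j^-$ count the positive and negative labels drawn at cell $j$. Call $j$ \emph{active} if guard $j$ is drawn and
\[
\sigma(N_j^+-Np)\ge0\ge\sigma\big(N_j^--N(1-p)\big).
\]
When the prediction at an active cell moves in direction $\sigma$, the change in its total loss is at most $N$ times the change in $L(p,\cdot)$.

The following events hold together with probability at least $1-C/n$, where $C$ depends only on $c_0$.
\begin{enumerate}
\item[(E1)] Each of $x_1,x_2,x_3$ is drawn at least $m/8$ times, and their fractions of positive labels satisfy $\hat p_1,\hat p_2\le1/2+\theta$ and $\sigma(q-\hat p_3)\ge\sqrt{rq}/4$.
\item[(E2)] All labels drawn at guards are positive.
\item[(E3)] At least $c_1n$ indices are active, where $c_1>0$ is universal and does not depend on $c_0$.
\item[(E4)] In Case II, at most $n/4$ positive labels are drawn at cells.
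\end{enumerate}

Event (E1) follows from Chebyshev's inequality. Indeed, given counts of at least $m/8$, the variances of $\hat p_1,\hat p_2$ are at most $2/m$, against a slack of $\theta/2$, which is controlled by \eqref{eq:theta}. The variance of $\hat p_3$ is at most $12q/m$, against a slack of $\sqrt{rq}/4$. Event (E2) follows from \eqref{eq:M}.

For (E3) and (E4), Lemma~\ref{lem:poisson} allows the counts at cells and guards to be treated as independent Poisson variables. Each guard is then drawn with probability $1-1/e$. In Case I, the means $Nq'$ and $N(1-q')$ are at least $Nq/2\ge1/2$. They differ from the thresholds $Np$ and $N(1-p)$ by
\[
N|p-q'|\le3\sqrt{Nq}+N\sqrt{rq}/2\le3.5\sqrt{Nq}\le5\sqrt{Nq/2}.
\]
So each index is active with probability at least $c$, by Lemma~\ref{lem:poisson}. In Case II, the cell needs $N_j^+\ge1$ and $N_j^-=0$, which has probability at least $cq$. In either case, the number of active indices is binomial with mean at least $cn$, and Chebyshev's inequality gives (E3). It also gives (E4), since the count there is Poisson with mean at most $n/8$.

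\subsection{Every accurate minimizer errs at $x_1$}

By differentiability at $0$, there is $\zeta\in(0,T]$ with
\[
L(1/2+\theta,-\zeta)-L(1/2+\theta,0)\le3\omega,\qquad\text{where }\omega:=\theta\phi'(0)\zeta .
\]
By \eqref{eq:T}, $\Omega\zeta/T\ge\omega/c_0$. Set $\epsilon_0:=\min\{\omega,\phi(0)\}/2$ and $c_0:=\min\{1/50000,\,c_1/512\}$.

Assume (E1)--(E4), and suppose some $f\in\hF_{\epsilon_0}$ has $\lambda_1\ge0$. Lower $\lambda_1$ by $\zeta$. By convexity and $\hat p_1\le1/2+\theta$, the contribution of $x_1$ to $\cR^m_\phi$ rises by at most $3\omega$. In each of three cases, an accompanying change will save at least $4\omega$ and increase no other contribution, contradicting $f\in\hF_{\epsilon_0}$.

\emph{(a) Suppose $\lambda_2\ge2T$.} Lower $\lambda_2$ by $\zeta/2$, so that $\tau$ is unchanged. On $[T,\infty)$, the function
\[
L(\hat p_2,\cdot)=L(1/2+65\theta,\cdot)+(1/2+65\theta-\hat p_2)W
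\]
has slope at least $64\theta\phi'(0)$. The saving is at least $\frac18\cdot64\theta\phi'(0)\cdot\frac\zeta2=4\omega$.

\emph{(b) Suppose $\sigma(\lambda_3-t)\ge\Delta/8$.} Add $-\sigma\kappa\zeta$ to $\lambda_3$, so that $\tau$ is again unchanged. Since $\kappa\zeta\le\Delta/32$, this moves $\lambda_3$ toward $t$ without reaching it. By Lemma~\ref{lem:alpha}, (E1), and \eqref{eq:anchor}, the saving is at least
\[
\frac18\cdot\frac{\chi\sqrt{rq}}4\cdot\frac{\Delta\zeta}{32T}\ge\frac{\Omega\zeta}{12288\,T}\ge4\omega .
\]

\emph{(c) Suppose neither holds.} Then $\sigma(\tau-t)\le\Delta/8+4T\kappa=\Delta/4$. Since $\cR^m_\phi(f)\le2\phi(0)$, no example has loss above $2m\phi(0)$. By (E2) and \eqref{eq:M}, each active $j$ therefore has $\sigma(Q(j)-\tau)\le\Delta/8$, and so $\sigma(Q(j)-t)\le3\Delta/8$.

Let $J$ consist of all indices in Case I, and of those with $N_j^+\ge1$ in Case II. Then $J$ contains the active indices, and $|J|\le n/4$. Take a polynomial of degree less than $|J|$ which equals $\sigma\kappa\zeta$ at active indices and $0$ on the rest of $J$. In Case II, subtract a large multiple of $\prod_{j\in J}(\,\cdot-j)^2$, making it nonpositive on $\{1,\dots,K\}\setminus J$. Add the result, whose degree is at most $n/2$, to $Q$.

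Lowering $\lambda_1$ adds $\sigma\kappa\zeta$ to $\tau$, so no guard prediction decreases, and no guard loss increases. Inactive cells in $J$ are unaffected. Cells outside $J$ carry only negative labels, and their predictions do not increase. At an active cell, the prediction moves by $\kappa\zeta\le\Delta/32$ in direction $\sigma$, and does not pass the midpoint $t+\sigma\Delta/2$. By convexity and the definition of $\gamma$, the function $L(p,\cdot)$ falls at rate at least $2\gamma/\Delta$ along this move. By (E3) and \eqref{eq:params}, the saving is at least
\[
\frac{c_1n}m\cdot N\cdot\frac{2\gamma}\Delta\cdot\frac{\Delta\zeta}{32T}\ge\frac{c_1\Omega\zeta}{128\,T}\ge4\omega .
\]

Consequently every $f\in\hF_{\epsilon_0}$ has $f(x_1)<0$, and so $\cE_\cL(f)\ge\theta/4$. Together with \eqref{eq:theta}, this proves Item 3 once $n_0$ is large enough. \qed

\section{Deferred material from Section~\ref{sec:clip}}
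\label{app:clip}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Both sides of the inequality are continuous in $u$, so it suffices to treat a countable dense set $U_0\subseteq U$. Fix $s\ge d/m$, and put $U_s:=\{u\in U_0:V(u)\le s\}$. For a finite multiset $S$ of points of $\cZ$, define
\[
\|u\|_S^2:=\sum_{z\in S}u(z)^2,\qquad
\lev_S(z):=\sup\{u(z)^2:u\in U,\ \|u\|_S\le1\}\in[0,\infty],
\]
and $U_{s,S}:=\{u\in U_s:\|u\|_S^2\le4d\}$. Call $S$ \emph{good} if $\mu[w^2\min\{\lev_S,1\}]\le12s$.

\emph{Step 1: a random cover.} Let $S$ be a Poisson process, independent of the sample, with intensity $\nu:=(d/s)w^2\mu$. The claim is that every fixed $u\in U_s$ satisfies
\begin{equation}
\label{eq:cover}
\Pr(S\text{ is good and }u\in U_{s,S})\ge e^{-d}/2 .
\end{equation}
Let $D:=\{|u|>1\}$, so that $\nu(D)+\int_{D^c}u^2\,d\nu\le d$. The process misses $D$ with probability at least $e^{-d}$. Condition on this event. Then $S$ is Poisson with intensity $\nu$ restricted to $D^c$, and $\E\|u\|_S^2\le d$.

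The sum $\sum_{z\in S}\lev_S(z)$ is the trace of the orthogonal projection onto $\{(u'(z))_{z\in S}:u'\in U\}$, so it is at most $d$. Also, with $\infty/\infty:=1$,
\[
\lev_{S\cup\{z\}}(z)=\frac{\lev_S(z)}{1+\lev_S(z)}\ge\frac12\min\{\lev_S(z),1\}.
\]
Mecke's formula for Poisson processes gives $\E\int_{D^c}\lev_{S\cup\{z\}}(z)\,d\nu(z)=\E\sum_{z\in S}\lev_S(z)$. Therefore
\[
\E\int\min\{\lev_S,1\}\,d\nu\le\nu(D)+2d\le3d .
\]
By Markov's inequality, with conditional probability at least $1/2$, this integral is at most $12d$ and $\|u\|_S^2\le4d$. This proves \eqref{eq:cover}.

\emph{Step 2: one piece of the cover.} Fix a good $S$, and split each $\mathsf G_u$ along $I:=\{\lev_S\le1\}$. For $z\in I$, evaluation at $z$ is a linear functional of norm $\sqrt{\lev_S(z)}$ on the Euclidean space $U/\{\|\cdot\|_S=0\}$. Contraction and the Cauchy--Schwarz inequality give
\[
\mathrm{Rad}\{\mathsf G_u\1_I:u\in U_{s,S}\}\le2\,\mathrm{Rad}\{wu\1_I:u\in U_{s,S}\}
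\le4\sqrt{\frac{d\,\mu[w^2\lev_S\1_I]}m}\le C\sqrt{\frac{sd}m}.
\]
The functions $\mathsf G_u\1_{I^c}$ have envelope $w\1_{I^c}$, and $\mu[w^2\1_{I^c}]\le12s$. So Lemma~\ref{lem:vc} and the VC bound give the same estimate for them. Since $\mu[\mathsf G_u^2]\le V(u)\le s$, Talagrand's inequality shows that, with probability at least $1-e^{-x}$ over the sample,
\begin{equation}
\label{eq:piece}
\sup_{u\in U_{s,S}}|(\mu-\mu_m)\mathsf G_u|\le\xi(s,x):=C\Big(\sqrt{\frac{sd}m}+\sqrt{\frac{sx}m}+\frac xm\Big).
\end{equation}

\emph{Step 3: combining the pieces.} Suppose the sample is such that some $u\in U_s$ has deviation above $\xi(s,x)$. By \eqref{eq:cover}, with probability at least $e^{-d}/2$, the process $S$ is good and violates \eqref{eq:piece}. By Fubini's theorem, such samples have probability at most $2e^{d-x}$.

Apply this with $s_j:=2^jd/m$ and $x_j:=(j+4)d$ for all $j\ge0$. The failure probabilities sum to at most $2e^{-3d}/(1-e^{-1})\le e^{-d}$, and $\xi(s_j,x_j)\le s_j/128+Cd/m$. For any $u\in U_0$, the least $j$ with $V(u)\le s_j$ has $s_j\le2V(u)+d/m$, which gives the result.
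\end{proof}

\section{Deferred material from Section~\ref{sec:pointwise}}
\label{app:pointwise}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Write $\pm$ for the labels $\pm1$, and $\pi_y$ for their probabilities. Put $q:=\max\{\eta,r\}$, $t:=t_q$, $\alpha:=\alpha_q$, and
\[
e_y(f):=\ell_y(f)-\ell_y(t),\qquad b_+:=B,\qquad b_-:=\frac{qB}{1-q},\qquad D:=L(\eta,g)-L^*(\eta).
\]
The definition of the modulus says that, for all $p\in[0,1]$,
\begin{equation}
\label{eq:Gamma}
\Gamma(p,q)\le\max\{\Omega,\ B(\sqrt p-\sqrt q)^2\}.
\end{equation}

\emph{Step 1: a floor under the loss.} Taking $p\in\{0,1\}$ in \eqref{eq:Gamma} gives, for all $f$,
\begin{equation}
\label{eq:half}
\ell_y((f+t)/2)-\ell_y(f)\le b_y .
\end{equation}
It follows that
\begin{equation}
\label{eq:halfg}
\ell_y((f+g)/2)-\ell_y(f)\le b_y+e_y(g)_+ .
\end{equation}
To see this, take $y=-1$, so that $\ell_y$ is nondecreasing; the other label is symmetric. If $g\le t$, then \eqref{eq:half} suffices, and if $f\ge g$, the left side is nonpositive. Otherwise $f,t<g$, and convexity gives
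\[
\ell_y((f+g)/2)-\ell_y((f+t)/2)\le\ell_y(g)-\ell_y((g+t)/2)\le e_y(g),
\]
which can be added to \eqref{eq:half}.

Now define
\[
\tilde e_y:=\max\{e_y,-4b_y\},\qquad
\rho^0_y:=\max\{e_y(g),\,2e_y(g)_+-2b_y\}=e_y(g)+(|e_y(g)|-2b_y)_+ ,
\]
and note that $\tilde e_y(g)\le\rho_y^0\le2e_y(g)_+$. The quantity $2[\ell_y(f)-\ell_y((f+g)/2)]$ is at least $e_y(f)-e_y(g)$ by convexity, and at least $-4b_y-\rho^0_y$ by \eqref{eq:halfg}. Hence
\begin{equation}
\label{eq:floor}
2\big[\ell_y(f)-\ell_y((f+g)/2)\big]\ge\tilde e_y(f)-\rho_y^0 .
\end{equation}

\emph{Step 2: the comparator.} Let $y$ be a label with $e_y(g)\ge0\ge e_{-y}(g)$. Convexity and \eqref{eq:half} give
\begin{equation}
\label{eq:comp}
D\ge L(\eta,g)-L(\eta,(g+t)/2)\ge\pi_ye_y(g)/2-\pi_{-y}b_{-y}.
\end{equation}
Also note, for later use, that $t\le0$ implies
\begin{equation}
\label{eq:sign}
\psi(1-2q)=L(q,0)-L(q,t)\le qe_+(f)+(1-q)e_-(f)\qquad\text{whenever }f\ge0 .
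\end{equation}

\emph{Step 3: the case $\eta<r$.} Take $w_y:=0$, $G_y:=0$, $R_y:=(e_y)_+$, and $\rho_y:=4b_y+2e_y(g)_+$. Item 1 follows from \eqref{eq:floor}, and Item 2 is trivial. Both labels have $\pi_yb_y\le4\Omega/3$, so \eqref{eq:comp} gives $\E_ye_y(g)_+\le2D+3\Omega$, and Item 3 follows. For $f\ge0$, \eqref{eq:sign} gives $\psi(1-2r)\le R_-(f)$. This proves Item 4, since $\pi_-\ge1/2$.

\emph{Step 4: the construction for $\eta\ge r$.} From now on $q=\eta$. Put $w_y:=b_y/B$, so that $\pi_yw_y=q$ for both labels. In the variable $v:=\alpha(f-t)=8Bu$, let $A_y(v):=e_y(f)/w_y$. This function is convex and monotone, vanishes at $0$, and has subgradient $-y$ there by Lemma~\ref{lem:alpha}. Its slopes thus have magnitude at most $1$ where $yv>0$, and at least $1$ where $yv<0$.

Let $\hat A_y$ be the convex function which vanishes at $0$ and whose derivative is that of $\max\{A_y,-4B\}$, truncated to $[-2,2]$. Define
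\[
G_y(f):=w_y\min\{\hat A_y(v),8B\},\qquad R_y:=\tilde e_y-G_y,\qquad\rho_y:=\rho^0_y-G_y(g).
\]
The function $G_y$ is monotone, and has the Lipschitz and boundedness properties in Item 2. The function $R_y$ vanishes where $yv\ge0$, and is nondecreasing in $|v|$ elsewhere, so it is monotone and nonnegative. Thus $\rho_y\ge\tilde e_y(g)-G_y(g)\ge0$, and Item 1 restates \eqref{eq:floor}.

For Item 3, \eqref{eq:comp} gives $\pi_y|e_y(g)|\le2D+2qB$ for the label considered there. The same bound holds for the other label, because $\E_ye_y(g)=D\ge0$. Since $\pi_yb_y=qB$, it follows that $\E_y\rho^0_y\le5D$. The bound on $\rho_y$ holds because $G_y\ge-4B$.

\emph{Step 5: curvature.} Let $0<|v|\le4B$ be a point where the functions $A_y$ and $\hat A_y$ are differentiable, and put $k:=A_+'(v)+A_-'(v)$. Choose $s:=q|v|/(4B)\le q$ and $p:=q+s\,\mathrm{sign}(v)$. As a function of $v$, the conditional risk $L(p,f)$ equals $F:=pA_++(1-p)w_-A_-$ plus a constant, and
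\[
F'(v)=pk-\frac{p-q}{1-q}A_-'(v)=(1-p)w_-k+\frac{p-q}{1-q}A_+'(v).
\]
Use the first expression if $v>0$, and the second if $v<0$. Either way, $-\mathrm{sign}(v)F'(v)\ge s-2q|k|$. Convexity and \eqref{eq:Gamma} then give
\[
\frac{|v|}2\big(s-2q|k|\big)\le F(v/2)-F(v)\le\Gamma(p,q)\le\Omega+\frac{Bs^2}q=\Omega+\frac{s|v|}4 .
\]
Rearranging,
\begin{equation}
\label{eq:k}
|k|\ge\frac{|v|}{16B}-\frac\Omega{q|v|}.
\end{equation}

The sum $\Sigma:=\hat A_++\hat A_-$ is convex, with minimum $\Sigma(0)=0$, and $|\Sigma'(v)|\ge\min\{|k|,1\}$. Indeed, for $v>0$ it holds that $k\geq0$, $\hat A_+'(v)\ge A_+'(v)\ge-1$, and $\hat A_-'(v)=\min\{A_-'(v),2\}$; the case $v<0$ is symmetric. The right side of \eqref{eq:k} is below $1$, so
\[
\Sigma(2v)\ge|v|\,|\Sigma'(v)|\ge\frac{v^2}{16B}-\frac\Omega q .
\]
By continuity, this bound on $\Sigma(2v)$ holds for all $|v|\le4B$. Since $\Sigma$ is monotone on each half-line, $\Sigma(8Bu)\ge B\min\{u^2,1\}-\Omega/q$ for all $u$. Finally, $\hat A_y\ge-4B$ implies
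\[
\E_yG_y(f)\ge q\min\{\Sigma(8Bu),4B\}\ge\big(qB\min\{u^2,1\}-\Omega\big)_+ .
\]
As $\E_y[w_y^2]=q/(1-q)\le2q$, this completes Item 2.

\emph{Step 6: classification.} If $f\ge0$, then $v\ge0$ and $R_+(f)=0$. So \eqref{eq:sign} gives $\psi(1-2\eta)\le\E_y\tilde e_y(f)\le\E_yG_y(f)+R_-(f)$. Item 4 follows from subadditivity of $\psi^{-1}$ and $\pi_-\ge1/2$.
\end{proof}

\section{Deferred material from Section~\ref{sec:dev}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Wherever $\eta(x)>1/2$, negate both the label and all features. This changes neither the dimension nor any true or empirical convex risk. Afterwards $\eta\le1/2$, and the excess classification risk in the original problem is at most $\mu[(1-2\eta)\1(f\ge0)]$.

Fix $r\in(0,1/4]$ and $g\in\SPAN(\cH)$. Apply Lemma~\ref{lem:pointwise} at each $x$, with $\eta(x)$ and $g(x)$, and write $G_f$, $R_f$, $\rho$, and $w$ for the resulting functions on $\cZ$. Let $U$ be spanned by $\alpha(x)t(x)$ and the functions $\alpha(x)h(x)$ with $h\in\cH$, so that $\dim U\le n+1$. By Item 2 of the lemma, $G_f=16B\,\mathsf G_u$ for a clipping $\mathsf G$ with envelope $w$, where $u=\alpha(f-t)/(8B)\in U$. Moreover $BV(u)/2\le\mu G_f+\Omega$. Define
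\[
\Xi_1:=\sup_{u\in U}\Big(|(\mu-\mu_m)\mathsf G_u|-\frac{V(u)}{64}\Big),\qquad
\Xi_2:=\sup_{f\in\SPAN(\cH)}\big|(\mu-\mu_m)\psi^{-1}(R_f)\big| .
\]
For every real $d\ge n+1$, each of the bounds
\begin{equation}
\label{eq:Xi}
\Xi_1\le Cd/m,\qquad\Xi_2\le C\sqrt{d/m}
\end{equation}
fails with probability at most $e^{-d}$. The first is Theorem~\ref{thm:clip}. The second follows from Lemma~\ref{lem:vc}, the VC bound, and Talagrand's inequality, since $\psi^{-1}(R_f)$ lies in $[0,1]$ and is monotone in $f(x)$ at each point.

Every $f\in\SPAN(\cH)$, including $g$, satisfies
\[
|(\mu-\mu_m)G_f|\le\tfrac12(\mu G_f+\Omega)+16B\,\Xi_1 .
\]
If $f\in\hF_\epsilon$, then $\cR^m_\phi(f)-\cR^m_\phi((f+g)/2)\le\epsilon$. Averaging Item 1 of the lemma over the sample therefore yields
\[
\tfrac12\mu G_f+\mu_mR_f\le2\epsilon+\tfrac32\mu G_g+\Omega+32B\,\Xi_1+\mu_m\rho ,
\]
where both terms on the left are nonnegative. By Item 3, the nonnegative quantities $\mu G_g$ and $\mu\rho$ are each at most $5\cE_\phi(g)+18\Omega$. By Item 4 and Jensen's inequality,
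\[
\cE_\cL(f)\le2r+\psi^{-1}(\mu G_f)+2\psi^{-1}(\mu_mR_f)+2\Xi_2 .
\]
So, for every sample,
\begin{equation}
\label{eq:master}
\sup_{f\in\hF_\epsilon}\cE_\cL(f)\le2r+2\Xi_2+C\psi^{-1}\big(\epsilon+\cE_\phi(g)+\Omega+B\,\Xi_1+\mu_m\rho\big).
\end{equation}

(Item 1.) Take $r:=n/m$. Integrating the tails in \eqref{eq:Xi} gives $B\,\E\Xi_1\le C\Omega$ and $\E\Xi_2\le C\sqrt r$. Take expectations in \eqref{eq:master}, using Jensen's inequality and $\sqrt r\le4\psi^{-1}(\Omega)$. Then take the infimum over $g$.

(Item 2.) Take $r$ as stated, and $d:=n+1+\ln(1/\delta)\le2rm$. With probability at least $1-2\delta$, \eqref{eq:Xi} gives $B\,\Xi_1\le C\Omega$ and $\Xi_2\le C\sqrt r$. With probability at least $1-\delta$, the loss of $g$ is at most $M$ on every example, and then $\rho\le2M+4B$ on the sample. Bernstein's inequality shows that, with probability at least $1-\delta$,
\[
\mu_m\min\{\rho,2M+4B\}\le2\mu\rho+C(M+B)\ln(1/\delta)/m .
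\]
Since $B\ln(1/\delta)/m\le\Omega$, substituting into \eqref{eq:master} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Theorem~\ref{thm:upper}. As $\psi^{-1}$ is subadditive, it suffices to prove the lower bound for each of the three terms separately.

The term $\psi^{-1}(\Omega_\phi(n/m))$ comes from Theorem~\ref{thm:lower}, since $\hF_\epsilon\cap\hF_{\epsilon_0}$ is nonempty.

For the other two, let $\cX$ be a single point with $\eta=(1-\theta)/2$, so that $\cE_\cL(0)=\theta$ and $\cE_\phi(0)=\psi(\theta)$. The choice $\cH=\{0\}$ and $\theta=\psi^{-1}(a)$ gives the term $\psi^{-1}(a)$.

Next take $\cH=\{1\}$, which is well-specified, and $\theta=\psi^{-1}(\epsilon)/2$. If $\hat p$ is the fraction of positive labels, the zero predictor has suboptimality $\psi(|2\hat p-1|)$. When $\theta\ge2/\sqrt m$, Chebyshev's inequality gives $|2\hat p-1|\le2\theta$, and hence $0\in\hF_\epsilon$, with probability at least $3/4$. When $\theta<2/\sqrt m$, Proposition~\ref{prop:modulus} gives $\psi^{-1}(\epsilon)\le16\psi^{-1}(\Omega_\phi(n/m))$, so the first term already suffices.
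\end{proof}

\section{Deferred material from Section~\ref{sec:cons}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Convergence in expectation follows from the first part of Theorem~\ref{thm:upper}, because $\Omega_\phi(r)\to0$ as $r\downarrow0$.

Now let the spans increase, and fix $k\ge1$. Some $g$ with $\cE_\phi(g)\le1/k$ lies in $\SPAN(\cH_m)$ for all large $m$. Apply the second part of Theorem~\ref{thm:upper} with this $g$, with $M:=\phi(\sup_x|g(x)|)$, and with $\delta:=m^{-2}$. By the Borel--Cantelli lemma, $\limsup_m\cE_\cL(f_m)\le C\psi^{-1}(1/k)$ almost surely. Letting $k\to\infty$ completes the proof.
\end{proof}

\end{document}
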